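# Where Information Time Stops: The Limit of Policy Optimization with a Recomputed Entropy Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-time policy optimization (Zeng et al., 2026) discounts a terminal reward by the entropy accumulated along a response and recomputes this clock after every update. The objective therefore moves with the policy, and existing guarantees bound this movement as an error term. We ask how much of the discount survives training, and answer the question for exact KL-proximal updates of a tabular policy on a prefix tree. The iteration converges from every initialization. For almost every initialization, the limit randomizes at no more than one of the prefixes it visits, so a response of any length consumes at most one unit of information time. With binary rewards, the verifier alone decides whether the limit is deterministic. Over a two-token vocabulary, this happens exactly when the number of correct responses is odd. The error probability decreases monotonically, and its exponential rate is generically at least $\gamma$ times the undiscounted rate, compared with $\gamma^T$ under token time for responses of length $T$. The return can settle far more slowly. When the limit is deterministic, the worst-case settling time is a tower of exponentials of height $\Theta(T)$.

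## 1 Introduction

Discounting is hard to use in Reinforcement Learning with Verifiable Rewards (RLVR), because a per-token factor $\gamma<1$ shrinks the reward of a $T$-token response by $\gamma^T$. Zeng et al. (2026) address this with InfoPPO, which charges each token only its normalized predictive entropy. They prove an improvement bound for one update under a fixed clock, and bound the change in return when the clock is recomputed. These recomputation terms accumulate over training, so the analysis does not determine whether the iteration converges or what it converges to.

The difficulty is a feedback loop. Entropy sets the discount, the discount ranks the responses, and the ranking changes the entropy. A deterministic policy stops the clock, which suggests that the discount may fade. However, a verifier typically accepts many responses, and a policy has no direct reason to choose between equally good tokens. If such ties persist at many positions, the attenuation remains exponential in the length. This leads to our question: **how much information time is left at the end of training, and which responses remain?**

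We show that generically at most one unit is left. The limit follows a deterministic prefix, makes at most one random choice, and finishes deterministically. The undiscounted update, in contrast, retains every correct response. For binary rewards, a combinatorial rule on the correct responses decides whether the last random choice also disappears. When it does, the same rule names the surviving response, independently of the initial policy, the discount and the step size.

We also determine the speed of this process. The error exponent is an explicit decreasing function of the entropy of the limit, so the loss of diversity is exactly what removes the attenuation. A finite-time bound replaces the response length in the discount by the number of positions with several viable tokens. Finally, upper and lower bounds show that settling can take a tower of exponentials many updates. All results concern tabular policies with exact advantages and a fixed entropy normalization.

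## 2 Related Works

**State-Dependent and Policy-Dependent Discounting.** Transition-based discounting is classical (White, 2017). Wang et al. (2026) prove convergence of soft policy iteration for a fixed state-dependent discount, and leave the joint dynamics of a learned discount outside their theory. Chawla et al. (2026) weight token losses by an entropy discount and observe empirically that it weakens during training. The closest work is Zeng et al. (2026), from which we take the clock, the values and the surrogate. A recomputed clock is also an instance of performative reinforcement learning, where Mandal et al. (2023) prove convergence of regularized retraining when the environment reacts weakly to the policy. We need neither weak reaction nor a regularized objective, and we identify the limit.

**Limits and Rates of Policy Optimization.** For a fixed discount, natural policy gradient (Kakade, 2001) converges globally (Agarwal et al., 2021) and geometrically (Khodadadian et al., 2021; Liu et al., 2024). We borrow the standard exponential-weights estimates used in this literature. Li et al. (2021) prove exponential lower bounds for softmax policy gradient using a chain of states in which each delays the next, and our lower bound follows that general plan. Anagnostides et al. (2026) obtain doubly exponential lower bounds for follow-the-regularized-leader in potential games. In RLVR, KL control selects the base model conditioned on correctness (Dymetman, 2026), while sampling imbalances can concentrate the policy (Lochab et al., 2026). The collapse studied here occurs without sampling and is caused by the clock.

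## 3 Preliminaries

**Prefix Tree.** States form a finite tree with root $s_0$ and depth $T$. Each nonterminal state $s$ has between $1$ and $n$ actions, where $n\ge2$, and action $a$ leads to the child $sa$. Leaves are responses $\tau$, with rewards $R(\tau)\in[0,1]$ that are not all zero. A state is *live* if some response extending it has positive reward, and *dead* otherwise. Rewards are *binary* if $R\in\{0,1\}$. In that case $N$ denotes the number of correct responses. Policies are tabular, with $\pi_k(a|s)\propto e^{z_k(s,a)}$ and finite initial logits $z_0$.

**Information Time.** Fix $\gamma\in(0,1)$ and $\mathcal H_{\max}\ge\log n$, and put $\kappa=\log(1/\gamma)/\mathcal H_{\max}$. The clock at iteration $k$ is $\rho_k(s)=\mathcal H(\pi_k(\cdot|s))/\mathcal H_{\max}\in[0,1]$, where $\mathcal H$ is Shannon entropy. The information-time values satisfy $V_k(\tau)=R(\tau)$ at leaves and

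$$Q_k(s,a)=\gamma^{\rho_k(s)}V_k(sa),\qquad V_k(s)=\sum_a\pi_k(a|s)Q_k(s,a).\tag{1}$$

Thus $V_k(s_0)$ is the information-time return of $\pi_k$ under its own clock.

**Policy Update.** At every state we maximize the conditional surrogate $\sum_a p(a)Q_k(s,a)$ minus $\beta^{-1}D_{\rm KL}(p\,\|\,\pi_k(\cdot|s))$, and then recompute the clock. In logits,

$$z_{k+1}(s,a)=z_k(s,a)+\beta(\rho_k(s))\,Q_k(s,a).\tag{2}$$

The step size $\beta(\cdot)$ may adapt to the clock. We assume that it is positive and real-analytic on a neighborhood of $[0,1]$, as are constants and $\beta_0+\log(1+\epsilon\rho)$ with $\beta_0,\epsilon>0$. Update (2) satisfies the trust-region condition $D_{\rm TV}\le\alpha\rho_k(s)$ of Zeng et al. (Lemma A.1).

## 4 Methodology

We first show that the iteration converges and identify the responses that survive. We then bound the error probability and the settling time. Finally, we treat step sizes that vanish with the entropy.

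### 4.1 Convergence under a Recomputed Clock

**Theorem 4.1 (Convergence).** *For every initialization, $\pi_k$, $\rho_k$ and $V_k$ converge geometrically to limits $\pi_\infty$, $\rho_\infty$ and $v$. At each nonterminal state,*

$$\operatorname{supp}\pi_\infty(\cdot|s)=B(s):=\arg\max_a v(sa),\qquad v(s)=\gamma^{\rho_\infty(s)}\max_a v(sa).\tag{3}$$

*Suppose that rewards are binary, and let $\mathcal H_\infty$ be the entropy of the response distribution of $\pi_\infty$. Then every response in its support is correct and has the same information time $\sum_t\rho_\infty(s_t)=\mathcal H_\infty/\mathcal H_{\max}$. In particular, $v(s_0)=e^{-\kappa\mathcal H_\infty}$.*

The proof is given in Appendix A.1. The factor $\gamma^{\rho(s)}$ multiplies all actions at $s$ equally, so a state never removes its own entropy when its best children tie. Only an ancestor can avoid that cost, by choosing another branch. This asymmetry determines the shape of the limit.

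### 4.2 Structure of the Limit Policy

**Definition 4.2.** For binary rewards, a leaf is *sharp* if it is correct. A nonterminal state is *sharp* if exactly one of its children is sharp.

**Theorem 4.3 (Exactly-One Rule).** *For binary rewards and every initialization, $v(s)=1$ if and only if $s$ is sharp. If $s_0$ is sharp, $\pi_\infty$ outputs only the response obtained by following sharp children. Otherwise it outputs at least two responses. For $n=2$, the limit outputs a single response if and only if $N$ is odd.*

The proof is given in Appendix A.2. When the root is sharp, the initial policy is forgotten completely, however unlikely it makes the surviving response. Equation (3) and Theorem 4.3 are not specific to Shannon entropy. Their proofs apply to any Hölder-continuous clock with values in $[0,1]$ that vanishes exactly on point masses.

When the root is not sharp, some randomness must remain. Call $s$ a *fork* if $\pi_\infty(\cdot|s)$ is not a point mass.

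**Theorem 4.4 (One Fork).** *For any rewards in $[0,1]$ and Lebesgue-almost every $z_0$, the limit policy reaches at most one fork with positive probability. Hence it outputs at most $n$ responses, each with information time at most $1$.*

The proof is given in Appendix A.2. A fork requires its children to tie. We show that a subtree whose limit policy reaches a fork has a value with no positive atoms, so it almost never ties with a sibling. For $n=2$ and binary rewards, the two theorems together say that training generically leaves one response when $N$ is odd and exactly two when $N$ is even.

### 4.3 Accuracy under a Recomputed Clock

Let $\varepsilon_k$ be the probability that $\pi_k$ outputs a wrong response. Call a state *branching* if it has at least two live children.

**Theorem 4.5 (Error Probability).** *Suppose that rewards are binary, some response is wrong, and $\beta$ is constant.*

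*(i) At every iteration, $\varepsilon_{k+1}\le e^{-\beta V_k(s_0)}\varepsilon_k$.*

*(ii) We have*

$$\liminf_{k\to\infty}\frac1k\log\frac1{\varepsilon_k}\ge\beta e^{-\kappa\mathcal H_\infty}.$$

*If $s_0$ has a dead child, the limit exists and equality holds. The right-hand side is at least $\beta\gamma$ for almost every initialization.*

*(iii) Let $\tau$ be any correct response, let $S=-\log\pi_0(\tau)$, and let $b$ be the number of branching states on its path. With $\tilde\gamma=\gamma\beta/(e^\beta-1)$, for all $k$,*

$$\log\frac{\varepsilon_0}{\varepsilon_k}\ \ge\ \beta\tilde\gamma^{\,b}k-e^\beta S\left[1+\frac\kappa\gamma\Big(2+\log n+\log\big(1+\tfrac TS\big)\Big)\right].\tag{4}$$

*Some correct response has $b\le\log_2N$.*

The proof is given in Appendix A.3. Part (i) gives monotone improvement of the true accuracy, with no recomputation penalty. Part (ii) is an exact trade-off between speed and diversity: each nat of entropy retained by the limit multiplies the error exponent by $e^{-\kappa}$. In part (iii), positions with a single viable token contribute only to the additive term.

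### 4.4 Settling Time of the Information Clock

The constants in Theorem 4.1 can be enormous. Define $\operatorname{tow}(0)=0$ and $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$. An initialization is *$D$-bounded* if any two logits at the same state differ by at most $D$.

**Theorem 4.6 (Settling Time).** *Let $\beta$ be constant.*

*(i) For binary rewards, a sharp root and a $D$-bounded initialization,*

$$\sum_{k\ge0}\big(1-V_k(s_0)\big)\le\operatorname{tow}(T+C),$$

*where $C$ depends only on $\beta,\gamma,\mathcal H_{\max},n,D$.*

*(ii) There are $D,\delta>0$, depending only on $\beta,\gamma,\mathcal H_{\max}$, with the following property. For every $j\ge1$, there are a binary tree of depth $2j$ with $2j+1$ responses, all correct, and a nonempty open set of $D$-bounded initializations on which $V_k(s_0)\to1$ but*

$$V_k(s_0)\le1-\delta\qquad\text{for all }k\le\operatorname{tow}(j).$$

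*(iii) Adding a new root and one response of reward $1-\delta/2$ to this tree gives a problem whose undiscounted expected reward tends to $1$ but is at most $1-\delta/4$ for all $k\le\operatorname{tow}(j)$, again on a nonempty open set of $D$-bounded initializations.*

The proof is given in Appendix A.4. A state that stays undecided for time $M$ pushes its parent to an entropy of order $e^{-cM}$. The grandparent must then resolve a value gap of that size, and stays undecided for time $e^{cM}$. With $\gamma=1$, the odds of the inferior response in part (iii) shrink by the factor $e^{-\beta\delta/2}$ at every update.

### 4.5 Vanishing Step Sizes

The clipping range of InfoPPO closes as the entropy vanishes, and the softmax-logit step analyzed by Zeng et al. slows down in the same regime. For two-token vocabularies in continuous training time $\theta$, the one-fork property extends to such steps. Write $x(s)=z(s,0)-z(s,1)$ and consider

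$$\frac{d}{d\theta}x_\theta(s)=\phi(x_\theta(s))\big(V_\theta(s0)-V_\theta(s1)\big).\tag{5}$$

Here $\phi=2\pi(0|s)\pi(1|s)\gamma^\rho$ gives the softmax-logit flow, and $\phi=\log(1+\epsilon\rho)\gamma^\rho$ gives a KL-proximal flow scaled like the clipping range.

**Proposition 4.7.** *Let $n=2$, and let $\phi:\mathbb R\to(0,\infty)$ be bounded, continuously differentiable, and expressible through real constants, arithmetic, $\exp$ and $\log$. Under (5), the policy converges from every initialization, and the conclusion of Theorem 4.4 holds.*

The proof is given in Appendix A.5. We do not claim the exactly-one rule or the rates in this setting.

## 5 Examples

**Recomputed and Fixed Clocks.** The proofs of (3) and of the error exponent also apply to a clock that never changes. Table 1 gives the resulting comparison. Here $\ell_{\min}$ is the least length of a correct response, and $I_{\min}$ is the least information time of a correct response under $\rho_0$.

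| Clock | Error exponent | Responses in the limit |
|---|---|---|
| No discount | $\beta$ | all correct responses |
| Token time | $\beta\gamma^{\ell_{\min}}$ | the shortest correct responses |
| Entropy, frozen at $\pi_0$ | $\beta\gamma^{I_{\min}}$ | correct responses attaining $I_{\min}$ |
| Entropy, recomputed, any $z_0$ | $\ge\beta N^{-\kappa}$ | correct responses of equal information time |
| Entropy, recomputed, almost every $z_0$ | $\ge\beta\gamma$ | at most $n$ correct responses |

*Table 1: Binary rewards, constant step size, and a root with a dead child.*

**A Single Correct Response.** Take the complete $n$-ary tree of depth $T$, one correct leaf, a uniform initial policy, $\mathcal H_{\max}=\log n$, $\beta\le1$ and $\gamma\ge1/2$. Under the frozen clock, the correct logit at the root gains at most $\beta\gamma^T$ per update, so reaching error $1/4$ takes at least $\gamma^{-T}/\beta$ updates. Under the recomputed clock, (4) applies with $b=0$, and $O(T\log n/\beta)$ updates suffice. Recomputation thus gives an exponential speedup.

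**Parity.** If the correct responses are $\{1,01,00\}$, every run converges to the response $1$. If they are $\{1,01,001,000\}$, every run converges to a mixture of $1$ and $01$.

**The Exceptional Set.** Let the root have one dead child and one child carrying a complete binary tree of depth $b$ with all leaves correct. Take $\mathcal H_{\max}=\log2$ and start uniformly. By symmetry all ties persist, and the error exponent is exactly $\beta\gamma^b=\beta N^{-\kappa}$. Hence "almost every" cannot be removed from Theorems 4.4 and 4.5(ii).

## 6 Conclusion

Recomputing the entropy clock determines the outcome of information-time optimization. For almost every initialization, it reduces the limiting discount to at most one factor of $\gamma$, at the cost of leaving at most $n$ responses. For binary rewards, the verifier alone decides whether the clock stops completely. Our analysis does not cover shared parameters, sampled clipped updates or batch-level entropy normalization. The generic exponent $\beta\gamma$ is also asymptotic. It remains open whether randomly perturbed initial logits give high accuracy after a number of updates polynomial in $T$ and $-\log\pi_0(\tau)$, even when every position is branching.

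## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.
- C. Chawla, R. C. Salvi, M. S. Baidya. Selective-advantage entropy-adaptive horizon GRPO. arXiv:2606.05434, 2026.
- M. Dymetman. Binary rewards and reinforcement learning: Fundamental challenges. arXiv:2605.02375, 2026.
- S. Kakade. A natural policy gradient. *NeurIPS*, 2001.
- S. Khodadadian, P. R. Jhunjhunwala, S. M. Varma, S. T. Maguluri. On the linear convergence of natural policy gradient algorithm. arXiv:2105.01424, 2021.
- G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.
- J. Liu, W. Li, K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.
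- A. Lochab, B. Li, R. Zhang. Uniform-correct policy optimization: Breaking RLVR's indifference to diversity. arXiv:2605.00365, 2026.
- D. Mandal, S. Triantafyllou, G. Radanovic. Performative reinforcement learning. *ICML*, 2023.
- P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- Y. Wang et al. AdaGamma: State-dependent discounting for temporal adaptation in reinforcement learning. arXiv:2605.06149, 2026.
- M. White. Unifying task specification in reinforcement learning. *ICML*, 2017.
- Y. Zeng et al. Information-time proximal policy optimization. arXiv:2609.24380, 2026.

## A Mathematical Derivations

Let $h$ denote binary entropy, and let $\beta_-$ and $\beta_+$ be the extreme values of $\beta$ on $[0,1]$. Update (2) reads

$$z_{k+1}(s,a)=z_k(s,a)+g_k(s)V_k(sa),\qquad g_k(s):=\beta(\rho_k(s))\gamma^{\rho_k(s)}\in[\gamma\beta_-,\beta_+].\tag{6}$$

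All values lie in $[0,1]$. The evolution of a subtree depends only on the initial logits in that subtree.

### A.1 Proofs for Convergence

**Lemma A.1.** *Let $p$ be a distribution on at most $n$ points, and let $q=1-p(a)$ for some $a$. Then*

$$1-\max p\le\mathcal H(p)\le h(q)+q\log n,\qquad h(q)\le q+q\log(1/q)\le2\sqrt q.$$

*Moreover, $D_{\rm TV}(\pi_{k+1}(\cdot|s),\pi_k(\cdot|s))\le(e^{\beta_+}-1)\mathcal H_{\max}\rho_k(s)$.*

*Proof.* We have $\mathcal H(p)\ge-\log\max p\ge1-\max p$. The upper bound follows by conditioning on whether $a$ occurs. The bounds on $h$ use $-(1-q)\log(1-q)\le q$ and $\sqrt q\log(1/q)\le2/e$.

For the last claim, all ratios $\pi_{k+1}(a|s)/\pi_k(a|s)$ lie in $[e^{-\beta_+},e^{\beta_+}]$. Total variation is at most the sum of the absolute changes over all actions except the most likely one. This sum is at most $(e^{\beta_+}-1)(1-\max_a\pi_k(a|s))$. ∎

**Proof of Theorem 4.1.** We induct on the height of $s$. Values at leaves are constant. Suppose that $V_k(sa)\to v(sa)$ geometrically for all $a$, and put

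$$w_k(a)=V_k(sa)-\max_{a'}v(sa').$$

Shifting all logits at $s$ equally does not change the policy. We may therefore replace (6) by

$$z_{k+1}(s,\cdot)=z_k(s,\cdot)+g_k(s)\,w_k.\tag{7}$$

For $a\in B(s)$, $w_k(a)$ tends to zero geometrically, so $z_k(s,a)$ converges geometrically to a finite limit. For $a\notin B(s)$, $w_k(a)$ has a negative limit, so $z_k(s,a)\to-\infty$ at least linearly. Hence $\pi_k(\cdot|s)$ converges geometrically to a distribution with support $B(s)$. Entropy is Hölder continuous on the simplex, so $\rho_k(s)$ and $V_k(s)$ also converge geometrically. Taking limits in (1) gives (3).

By (3), $v(s)>0$ exactly when $s$ is live, and every response in the support satisfies

$$R(\tau)\,\gamma^{\sum_t\rho_\infty(s_t)}=v(s_0)>0.$$

For binary rewards, such responses are therefore correct and have a common information time. By the chain rule for entropy, the expected information time is $\mathcal H_\infty/\mathcal H_{\max}$. ∎

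### A.2 Proofs for the Structure of the Limit

**Proof of Theorem 4.3.** By (3), $v(s)=1$ if and only if $\max_av(sa)=1$ and $\rho_\infty(s)=0$. Since $\pi_\infty(\cdot|s)$ has support $B(s)$, this holds if and only if exactly one child has value $1$. Induction on height gives the first claim.

At a sharp state, $B(s)$ consists of the sharp child, which identifies the surviving response. If $s_0$ is not sharp, then $v(s_0)<1$, so the limit reaches a fork. Finally, for at most two children, "exactly one" is addition modulo $2$. A state is then sharp if and only if an odd number of correct responses extend it. ∎

The main step for Theorem 4.4 is that the limiting entropy at a fork depends analytically on the initial logits.

**Lemma A.2.** *Fix a nonterminal state $s$ and the initial logits at all its strict descendants. For every $c>0$, the set of $\zeta=z_0(s,\cdot)$ for which $\rho_\infty(s)=c$ has Lebesgue measure zero.*

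*Proof.* The set $B=B(s)$ and the vectors $w_k$ in (7) do not depend on $\zeta$. If $|B|=1$, then $\rho_\infty(s)=0$ and there is nothing to prove. Suppose that $|B|\ge2$. Write the logits in (7) as $(x_k,y_k)$, with $x_k$ indexed by $B$ and $y_k$ by the other actions. Fix a real $\zeta$, and let $x_\infty=\lim x_k$. All norms below are maximum norms.

**Step 1: A holomorphic form of the update.** Put $E(y)=(E_1,E_2)=(\sum_ae^{y_a},\sum_ay_ae^{y_a})$. The entropy of the softmax distribution is

$$\log Z-\frac{\sum_{a\in B}x_ae^{x_a}+E_2}{Z},\qquad Z=\sum_{a\in B}e^{x_a}+E_1.$$

Thus the factor in (7) is $G(x_k,E(y_k))$, where $G$ is holomorphic near $(x_\infty,0)$ and positive at that point. Choose $r,m,M>0$ such that $G$ is holomorphic, $|G|\le M$ and $\operatorname{Re}G\ge m$ on the closed polydisc $P$ of radius $r$ around $(x_\infty,0)$.

**Step 2: Nearby complex orbits remain in $P$.** Choose $\Delta>0$ and then $K$ so large that

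$$|x_K-x_\infty|\le\frac r3,\qquad M\sum_{k\ge K}\max_{a\in B}|w_k(a)|\le\frac r3,$$

and such that, for all $a\notin B$ and all $j\ge0$,

$$w_{K+j}(a)\le-\Delta,\qquad n\big(|y_K(a)|+2+Mj\big)e^{y_K(a)+1-m\Delta j}\le r.\tag{8}$$

The last condition can be met because $y_K(a)\to-\infty$ and $je^{-m\Delta j}$ is bounded.

The $K$-th iterate is a real-analytic function of the initial logits. It therefore extends holomorphically to a complex neighborhood $U$ of $\zeta$, on which it stays within $\min(1,r/3)$ of $(x_K,y_K)$. For initial points in $U$, continue (7) using $G$, and denote the iterates by $(x'_k,y'_k)$.

Suppose that $(x'_k,E(y'_k))\in P$ for $K\le k<K+j$. Then $|x'_{K+j}-x_\infty|\le r$. Since $|w_k|\le1$, we also have, for $a\notin B$,

$$\operatorname{Re}y'_{K+j}(a)\le y_K(a)+1-m\Delta j,\qquad|y'_{K+j}(a)|\le|y_K(a)|+1+Mj.$$

By (8), $|E(y'_{K+j})|\le r$. Induction on $j$ shows that the orbit remains in $P$.

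**Step 3: The limit is analytic and nonconstant.** Each $x'_k$ with $k\ge K$ is holomorphic on $U$. The increments are bounded by the summable sequence $M\max_{a\in B}|w_k(a)|$, so the convergence is uniform and the limit is holomorphic. Since $\zeta$ was arbitrary, $x_\infty$ is real-analytic on the whole space of initial logits at $s$. So is $\rho_\infty(s)$, the normalized entropy of $\operatorname{softmax}(x_\infty)$.

This function is positive. On the other hand,

$$|x_\infty-x_0|\le\beta_+\sum_k\max_{a\in B}|w_k(a)|$$

uniformly in $\zeta$, so $\rho_\infty(s)\to0$ when one coordinate of $x_0$ tends to $+\infty$. The function is therefore nonconstant. Level sets of a nonconstant real-analytic function on Euclidean space have measure zero. ∎

**Proof of Theorem 4.4.** Draw the initial logits independently from a standard Gaussian, which has the same null sets as Lebesgue measure. All limits are measurable, being pointwise limits of continuous functions. Call $s$ *plain* if $\pi_\infty$, started at $s$, reaches no fork, counting $s$ itself. We claim that

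$$\Pr\big(v(s)=c\text{ and }s\text{ is not plain}\big)=0\qquad\text{for every }s\text{ and every }c>0.\tag{9}$$

Leaves are plain. For a nonterminal $s$, split the event into two cases.

- If $s$ is a fork, then $\rho_\infty(s)>0$. By (3), its value is determined by $c$ and the logits below $s$. Conditional on those logits, this has probability zero by Lemma A.2.
- If $s$ is not a fork, the selected child has value $c$ and is not plain. This has probability zero by induction on height.

This proves (9). Distinct children $sa$ and $sa'$ evolve independently. Conditioning on the subtree of $sa'$ and applying (9) gives

$$\Pr\big(v(sa)=v(sa')>0\text{ and }sa\text{ is not plain}\big)=0.$$

There are finitely many pairs of siblings. Hence, almost surely, every child in the support of a live fork is plain.

The limit policy visits only live states. It follows a single path until it ends or meets its first fork, and all children it can then select are plain. It therefore reaches at most one fork. Only this fork contributes information time, and it contributes at most $1$. ∎

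### A.3 Proofs for the Error Probability

Put $Z_k(s)=\sum_a\pi_k(a|s)e^{\beta Q_k(s,a)}$, so that $\pi_{k+1}(a|s)=\pi_k(a|s)e^{\beta Q_k(s,a)}/Z_k(s)$. Jensen's inequality and the bound $e^{\beta Q}\le1+(e^\beta-1)Q$ on $[0,1]$ give

$$\beta V_k(s)\le\log Z_k(s)\le(e^\beta-1)V_k(s).\tag{10}$$

**Proof of Theorem 4.5(i).** Along any response $\tau$ we have $Q_k(s_t,a_t)\le V_k(s_{t+1})$. By (10),

$$\log\frac{\pi_{k+1}(\tau)}{\pi_k(\tau)}\le\beta\sum_t\big(V_k(s_{t+1})-V_k(s_t)\big)=\beta\big(R(\tau)-V_k(s_0)\big).$$

Exponentiate and sum against $\pi_k(\tau)$ over wrong responses. ∎

**Proof of Theorem 4.5(ii).** The lower bound follows from part (i) and $V_k(s_0)\to e^{-\kappa\mathcal H_\infty}$. If $s_0a$ is dead, then $Q_k(s_0,a)=0$ for all $k$, so

$$\varepsilon_k\ge\pi_k(a|s_0)=\frac{\pi_0(a|s_0)}{\prod_{j<k}Z_j(s_0)}.$$

By (3), $Z_j(s_0)\to e^{\beta v(s_0)}$, which gives the matching bound. Finally, Theorem 4.4 gives $\mathcal H_\infty\le\log n\le\mathcal H_{\max}$ for almost every initialization. ∎

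**Proof of Theorem 4.5(iii).** Write $\tau=(s_0,a_0,\dots,s_\ell)$ and define

$$W_t=\beta\sum_{j<k}V_j(s_t),\qquad L_t=-\log\pi_0(a_t|s_t).$$

Then $W_\ell=\beta k$ and $\sum_tL_t=S$. By part (i), it suffices to bound $W_0$ from below. Let

$$F(L)=L\Big[1+\frac\kappa\gamma\big(2+\log n+\log(1+1/L)\big)\Big],\qquad F(0)=0.$$

**Step 1: Branching states.** From $\pi_k(a_t|s_t)\le1$ and (10),

$$L_t\ge\sum_{j<k}\big(\beta Q_j(s_t,a_t)-\log Z_j(s_t)\big)\ge\gamma W_{t+1}-\frac{e^\beta-1}\beta W_t.$$

Hence $W_t\ge\tilde\gamma W_{t+1}-L_t\ge\tilde\gamma W_{t+1}-e^\beta F(L_t)$.

**Step 2: Other states.** If $s_t$ has only one action, then $W_t=W_{t+1}$. Otherwise every action except $a_t$ leads to a dead state. Put

$$q_j=1-\pi_j(a_t|s_t),\qquad x_j=\log\frac{1-q_j}{q_j},\qquad\mathcal H_j=\mathcal H(\pi_j(\cdot|s_t)).$$

Then $x_{j+1}-x_j=\beta Q_j(s_t,a_t)\in[0,\beta]$, and (1) gives

$$\beta\big(V_j(s_{t+1})-V_j(s_t)\big)=(x_{j+1}-x_j)\big(e^{\kappa\mathcal H_j}-1+q_j\big).$$

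Since $e^{\kappa\mathcal H_j}\le1/\gamma$, we have $e^{\kappa\mathcal H_j}-1\le\kappa\mathcal H_j/\gamma$. By Lemma A.1, the last factor above is at most $f(x_j)$, where

$$f(x)=q+\frac\kappa\gamma\big(h(q)+q\log n\big),\qquad q=\frac1{1+e^x}.$$

We have $|dq/dx|\le q$ and $|dh(q)/dx|=|x|q(1-q)\le h(q)$. Thus $|f'|\le f$, and $f(x_j)\le e^\beta f(x)$ on $[x_j,x_{j+1}]$. Summing over $j$ gives

$$W_{t+1}-W_t\le e^\beta\int_{x_0}^\infty f(x)\,dx=e^\beta\int_0^{L_t}\frac fq\,du,\qquad u=-\log(1-q).$$

Now $q\ge u/(1+u)$, so $h(q)/q\le1+\log(1+1/u)$. Also,

$$\int_0^L\log(1+1/u)\,du=L\log(1+1/L)+\log(1+L)\le L\log(1+1/L)+L.$$

Therefore $W_t\ge W_{t+1}-e^\beta F(L_t)$.

**Step 3: Summation.** Since $\tilde\gamma\le1$, the two recursions give

$$W_0\ge\beta\tilde\gamma^{\,b}k-e^\beta\sum_tF(L_t).$$

The function $F$ is concave with $F(0)=0$, and $\ell\le T$. Hence $\sum_tF(L_t)\le TF(S/T)$, which proves (4).

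For the last claim, always move to a live child with the fewest correct responses. Their number at least halves at each branching state. ∎

### A.4 Proofs for the Settling Time

Write $d_k(s)=1-V_k(s)$.

**Proof of Theorem 4.6(i).** Suppose that some $M\ge1$ satisfies, for all children of $s$,

$$\sum_kd_k(sa)\le M\ \text{ if }sa\text{ is sharp},\qquad\inf_kd_k(sa)\ge\frac1M\ \text{ otherwise}.\tag{11}$$

Leaves satisfy these bounds with $M=1$. For a sharp child $sa$ and any other action $a'$, (6) gives

$$z_k(s,a')-z_k(s,a)\le D+\beta M-\beta\gamma\sum_{j<k}d_j(sa').\tag{12}$$

There are three cases.

- *No child is sharp.* Then $d_k(s)\ge\min_ad_k(sa)\ge1/M$.
- *At least two children are sharp.* By (12), each has probability at least $p=e^{-D-\beta M}/n$ at every iteration. The entropy at $s$ is then at least $p$ by Lemma A.1, so $d_k(s)\ge1-e^{-\kappa p}\ge\kappa p/(1+\kappa)$.
- *Exactly one child $sa$ is sharp.* By (11) and (12), $q_k:=1-\pi_k(a|s)\le n\,e^{D+\beta M-\beta\gamma k/M}$. By (1) and Lemma A.1,
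$$d_k(s)\le d_k(sa)+q_k+\kappa\mathcal H(\pi_k(\cdot|s))\le d_k(sa)+\big(1+\kappa(2+\log n)\big)\sqrt{q_k}.$$
Moreover, $\sum_k\sqrt{q_k}\le\sqrt n\,e^{(D+\beta M)/2}\big(1+2M/(\beta\gamma)\big)$.

In every case, $s$ satisfies the bound in (11) with $M$ replaced by $e^{C_1M}$. Here $C_1\ge1$ depends only on the listed parameters. Thus states of height at most $i$ satisfy the bounds with $M_i$, where $M_0=1$ and $M_{i+1}=e^{C_1M_i}$. Since $2C_1\le e^{C_1M_i}$, we have $2C_1M_{i+1}\le e^{2C_1M_i}$. Choosing $C$ with $\operatorname{tow}(C)\ge2C_1$ gives $M_T\le\operatorname{tow}(T+C)$. ∎

**Proof of Theorem 4.6(ii).** Let $u_0$ be a correct leaf. For $i\ge1$, let $u_i$ have an action *stop*, leading to a correct leaf, and an action *go*, leading to $u_{i-1}$. The state $u_{2j}$ has $2j+1$ correct responses, so $V_k(u_{2j})\to1$ by Theorem 4.3.

Let $x^i_k$ be the logit of *stop* minus that of *go* at $u_i$. Put $d^i_k=d_k(u_i)$, $q(x)=1/(1+e^x)$ and $H(x)=h(q(x))$. Equations (1) and (6) give

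$$x^i_{k+1}=x^i_k+\beta e^{-\kappa H(x^i_k)}d^{i-1}_k,\qquad d^i_k=1-e^{-\kappa H(x^i_k)}\big(1-q(x^i_k)\,d^{i-1}_k\big).$$

In particular, $x^i_k$ is nondecreasing in $k$. By Lemma A.1 and $q(x)\le e^{-x}$,

$$1-e^{-\kappa H(x^i_k)}\le d^i_k\le(2\kappa+1)e^{-x^i_k/2}.\tag{13}$$

Set $\delta=1-e^{-\kappa H(1)}$, so that $|x^i_k|\le1$ implies $d^i_k\ge\delta$. Set $c=\min(1,\beta\gamma\delta)$, and choose $D_0\ge0$ such that

$$\beta(2\kappa+1)e^{-D_0/2}\left(\frac1{1-e^{-c/2}}+\frac2c\right)\le1.\tag{14}$$

Take any initialization with $x^i_0\in(D_0,D_0+1)$ for odd $i$ and $x^i_0\in(-1,0)$ for even $i\ge2$. These initializations form an open set and are $D$-bounded with $D=D_0+1$.

Put $K_j=(2/c)\operatorname{tow}(j)$. We show by induction that $d^{2j}_k\ge\delta$ for all integers $0\le k<K_j$. This is vacuous for $j=0$. If it holds for $j$, then

$$x^{2j+1}_k\ge D_0+c\min(k,K_j)\qquad\text{for all }k.$$

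Since $e^{-cK_j/2}=1/\operatorname{tow}(j+1)$, (13) yields

$$d^{2j+1}_k\le(2\kappa+1)e^{-D_0/2}\left(e^{-ck/2}+\frac1{\operatorname{tow}(j+1)}\right).$$

For $k<K_{j+1}$, summing this bound and applying (14) gives

$$-1\le x^{2j+2}_k\le\beta\sum_{l<k}d^{2j+1}_l\le1.$$

Hence $d^{2j+2}_k\ge\delta$, which completes the induction. Since $K_j>\operatorname{tow}(j)$ for $j\ge1$, the claim follows with $s_0=u_{2j}$. ∎

**Proof of Theorem 4.6(iii).** Add a root whose children are $u_{2j}$ and a leaf of reward $1-\delta/2$. Let its initial logit difference favor the leaf by an amount in $(0,1)$. For $k\le\operatorname{tow}(j)$ we have $V_k(u_{2j})\le1-\delta$, so this difference increases. The leaf therefore keeps probability at least $1/2$, and the expected reward is at most $1-\delta/4$. Since $v(u_{2j})=1$, (3) shows that the probability of the leaf tends to zero. ∎

### A.5 Proof for Vanishing Step Sizes

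We use two published facts.

1. The Pfaffian closure of the ordered real field is an o-minimal structure. It defines $\exp$, and it defines the antiderivatives of every continuous definable function on an open interval (Speissegger, 1999).
2. In an o-minimal structure on the reals, every definable function on $(0,\infty)$ has a limit in $[-\infty,\infty]$ at infinity. This follows from the monotonicity theorem (van den Dries, 1998, Chapter 3).

"Definable" below refers to this structure, with real parameters.

**Proof of Proposition 4.7.** Since $\phi$ is positive and bounded, $\Phi(x)=\int_0^x dy/\phi(y)$ is a definable increasing bijection of $\mathbb R$. At a state with two actions, the solution of (5) is

$$x_\theta(s)=\Phi^{-1}\big(\Phi(x_0(s))+J(\theta)\big),\qquad J(\theta)=\int_0^\theta\big(V_\sigma(s0)-V_\sigma(s1)\big)\,d\sigma.$$

A state with one action has the value of its child. By induction on height, $\theta\mapsto V_\theta(s)$ is continuous and definable for every $s$, and hence so is each $J$. Thus $J(\infty)$ exists in $[-\infty,\infty]$, and the policy and values converge.

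If $v(s0)\ne v(s1)$, then $J(\infty)$ is infinite with the sign of their difference. Therefore $\pi_\infty(\cdot|s)$ is supported within $B(s)$, and the value identity in (3) holds.

Now fix the initial logits below $s$, which fixes $J$. If $J(\infty)$ is infinite, then $\rho_\infty(s)=0$ for every $x_0(s)$. Otherwise $x_\infty(s)$ is strictly increasing in $x_0(s)$, so $\rho_\infty(s)$ takes each value for at most two values of $x_0(s)$. The conclusion of Lemma A.2 holds in both cases.

The proof of Theorem 4.4 uses only this conclusion, the independence of disjoint subtrees, the inclusion of the support in $B(s)$, and the value identity. It therefore applies unchanged. ∎
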